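# An Elementary Convergence Proof for On-Line Delay Constrained Scheduling with Balanced Updates or a Small Offset Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*—Salodkar, Bhorkar, Karandikar and Borkar proposed an on-line scheduler that learns a post-decision value function together with a Lagrange multiplier, and asserted that both converge almost surely. We give a short convergence proof that uses only the contraction mapping principle and martingale convergence. We assume a finite model in which some state is reachable under every policy, and we add two hypotheses. First, the components of the value function are updated at equal asymptotic rates, as the original analysis tacitly requires, or at comparable rates with a sufficiently small gain on the offset term. Second, the step sizes of the multiplier have bounded variation. Neither hypothesis can simply be deleted: two irreducible queues show that the theorem as printed is false. Under these hypotheses the multiplier converges to a single point, and the greedy policy minimizes the limiting Lagrangian after finitely many slots.**

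***Index Terms*—Constrained Markov Decision Processes, Post-Decision State, Relative Value Iteration, Stochastic Approximation**

## I. Introduction

A transmitter on a fading channel saves energy by sending slowly and by waiting for good channel states. It pays for both in delay. Minimizing average power under a bound on average delay is a Constrained Markov Decision Problem (CMDP) whose transition law is rarely known. The scheduler of [1] learns on line, by running relative value iteration on a fast timescale and adjusting a Lagrange Multiplier (LM) on a slow one. The main theorem of [1] states that the two iterates converge almost surely (a.s.) to the optimal value function and an optimal LM.

This paper gives an elementary convergence proof, with one qualification. The algorithm of [1] updates only the visited component, with a step size indexed by the slot number. Frequently visited components therefore move faster than the others. The Ordinary Differential Equation (ODE) used to analyze it, [1, (31)], moves all components at the same speed. Section VI shows that this difference makes the printed theorem false. We therefore prove a corrected theorem, which includes the equal-speed case.

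### A. Related Work

The proof in [1] draws on four substantial results: convergence of the relative value iteration ODE [2], the Borkar–Meyn stability criterion [3], the two-timescale theorem [4], and an envelope theorem argument for the LM [5]. A complete ODE treatment of asynchronous stability is given in [6], under conditions that equalize the update rates. The recent two-timescale theory of [7] assumes a contractive fast map and a transition law that is Lipschitz in the slow variable. Greedy scheduling does not supply such a law. Synchronous relative value iteration with a fixed cost is analyzed without ODEs in [8], [9].

The closest precedent for our first step is [10]. Under the same kind of reachability assumption, it shows that a lazy Bellman operator contracts in a seminorm defined by a supremum over policies and horizons. We use this idea with a closed-form norm that also handles the offset and unequal rates. Our weights adapt the layered weights of Tseng [11] to pairs of states. Freezing iterates over short blocks and counting interval crossings are classical devices [12], as is summation by parts in a Poisson equation [13].

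Unequal rates have been studied for differential temporal difference learning, which is a linear policy evaluation method. A small offset gain ensures its convergence [14], while a larger gain can make its ODE unstable [15]. Our first counterexample shares the mechanism of [15], namely a sticky state with rare excursions. It is on-policy, it is realized by a queue, and we prove divergence of the iterates themselves. Updating many post-decision states from one observation appears in [16], [17].

### B. Our Contributions

Theorem 1 proves convergence for finite models under reachability, a condition on update rates and offset gain, and bounded variation of the LM step sizes. The proof replaces the four results above by three direct steps.

1) An explicit norm makes a small step of the mean update a contraction.
2) One scalar inequality then gives both boundedness and tracking of the value iterates.
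3) The Bellman equation shows that the LM cannot keep crossing an interval in both directions.

No ODE, limiting trajectory or derivative of the dual function is needed. The last step gives convergence to a point, whereas the argument in [1] gives convergence to the set of maximizers.

Sections II–IV set up the problem. Section V states the algorithm and the theorem, Section VI gives the counterexamples, and Section VII concludes. Appendix A contains the whole proof of the theorem. Appendix B checks the rate condition for four update schedules.

## II. System Model

The state in slot $n\ge1$ is $S_n$, in a finite set $\mathcal S$. The scheduler chooses $U_n$ from a finite nonempty set $\mathcal U(S_n)$. The system passes through a post-decision state $\tilde S_n$, in a set $\tilde{\mathcal S}$ of $N$ elements, according to

$$\tilde S_n=\sigma(S_n,U_n),\qquad S_{n+1}=\phi(\tilde S_n,\xi_{n+1}).\tag{1}$$

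The $\xi_n$ are i.i.d. with a finitely supported law $\zeta$. The variable $\xi_{n+1}$ is independent of $\mathcal F_n$, the history up to the choice of $U_n$. Put

$$K(s,y)=\mathbf P(\phi(s,\xi_1)=y),$$

and let $p$ be the least positive entry of $K$. We call $y$ a *successor* of $s$ if $K(s,y)>0$.

In the queue of [1], a state $(q,x)$ consists of the queue length and the channel state, and $\xi=(a,x')$ consists of the arrivals and the new channel state. With buffer size $B$,

$$\sigma((q,x),u)=(q-u,x),\qquad \phi((q,x),(a,x'))=(\min\{q+a,B\},x').$$

The proof uses only (1), so other finite-buffer conventions are covered as well.

## III. Problem Description

### A. The Constrained Problem

Let $c_p(y,u)$ be the power cost and $c_q(y,u)$ the queue length. Both may be arbitrary real functions. Write $Q_n=c_q(S_n,U_n)$. The aim is to minimize the average of $c_p$ while keeping the average of $c_q$ at most $\delta$.

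*Assumption 1:* Some $y^*\in\mathcal S$ is reachable from every state under every stationary deterministic policy.

This is weaker than the irreducibility under all stationary policies assumed in [1]. That hypothesis can hold only for restricted action sets, since a scheduler that never transmits never shortens the queue.

Assumption 1 holds for the queue if a nonempty buffer must send a packet and slots without arrivals are possible. It also holds for arbitrary action sets if the arrivals of one slot can fill the buffer. It implies that each stationary, possibly randomized, policy $\mu$ has a unique stationary law. We write $\mathbf E^\mu$ for the corresponding expectation.

### B. The Lagrangian

Define

$$c(\lambda,y,u)=c_p(y,u)+\lambda(c_q(y,u)-\delta),$$

$$\mathcal L(\mu,\lambda)=\mathbf E^\mu[c(\lambda,S_n,U_n)],\qquad G(\lambda)=\inf_\mu\mathcal L(\mu,\lambda).$$

The optimal LMs are the maximizers of $G$ on $[0,\infty)$. As in [1], the LM iterates are confined to an interval $[0,L]$. If this interval contains an optimal LM, then every maximizer of $G$ on $[0,L]$ is an optimal LM.

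## IV. Post-Decision State Framework

For $V:\tilde{\mathcal S}\to\mathbb R$, let

$$(J_\lambda V)(y)=\min_{u\in\mathcal U(y)}\big[c(\lambda,y,u)+V(\sigma(y,u))\big].$$

A minimizing action is called *greedy* for $(V,\lambda)$.

Fix a gain $\eta>0$ and an offset $g$. We require that $g$ is $\Gamma$-Lipschitz in the supremum norm and that $g(V+a\mathbf 1)=g(V)+a$ for all real $a$. The algorithm of [1] has $\eta=1$ and $g(V)=V(s^0)$ for a reference state $s^0$, so that $\Gamma=1$. The more general offsets in the appendix of [1] are also included.

The sampled and mean increments are

$$h_\lambda(V)(s,z)=(J_\lambda V)(\phi(s,z))-V(s)-\eta g(V),$$

$$(H_\lambda V)(s)=\sum_z\zeta(z)\,h_\lambda(V)(s,z).$$

Both are Lipschitz in $(\lambda,V)$. The equation $H_\lambda V=0$ is the post-decision dynamic programming equation with average cost $\eta g(V)$. Changing $\eta$ or $g$ only shifts its solution by a constant.

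## V. On-Line Algorithm

After observing $\xi_{n+1}$, the scheduler takes an action $U_{n+1}$ that is greedy for $(V_n,\lambda_n)$, breaking ties in any way. It then sets

$$V_{n+1}(s)=V_n(s)+\alpha_n(s)\,h_{\lambda_n}(V_n)(s,\xi_{n+1}),\qquad s\in\tilde{\mathcal S},\tag{2}$$

$$\lambda_{n+1}=\Lambda[\lambda_n+e(n)(Q_n-\delta)].\tag{3}$$

Here $\Lambda$ is the projection onto $[0,L]$, and each $\alpha_n(s)\ge0$ is $\mathcal F_n$-measurable. The choice

$$\alpha_n(s)=f(n)\,\mathbf 1\{\tilde S_n=s\}\tag{4}$$

gives [1, (22)–(24)]. We read [1, (23)] as leaving the other components unchanged, as in [1, (17)].

*Assumption 2:* The positive deterministic sequences $f$ and $e$ have infinite sums and finite sums of squares, and $e(n)/f(n)\to0$. Moreover,

$$\sum_n|e(n+1)-e(n)|<\infty.$$

Only the displayed condition is added to [1]. It holds whenever $e$ is eventually nonincreasing.

For $\tau>0$, cut time into successive *$\tau$-blocks* $\{m,\dots,m'-1\}$, each being the shortest run on which $f$ sums to at least $\tau$. The sum of $f$ over a block is $\tau+o(1)$ as $m\to\infty$.

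*Assumption 3:* There is a constant $d\in(0,1]$ such that, a.s., for every $s$ and every $\tau>0$,

$$\sum_n\alpha_n(s)^2<\infty,\qquad d\tau-o(1)\le\sum_{k=m}^{m'-1}\alpha_k(s)\le\tau+o(1)\tag{5}$$

along the $\tau$-blocks, and

$$3\Gamma\eta(1-d)<(dp/3)^{2N}.\tag{6}$$

The blocks may be defined using any fixed positive multiple of $f$.

We call the updates *balanced* if (5) holds with $d=1$. This is the equal-speed situation described by [1, (31)]. Condition (6) then holds for every $\eta$.

**Theorem 1:** *Under Assumptions 1–3, for each $\lambda\in[0,L]$ the equation $H_\lambda V=0$ has a unique solution $V^\lambda$, and $\eta g(V^\lambda)=G(\lambda)$. For any $V_1$ and any $\lambda_1\in[0,L]$, the iterates (2), (3) satisfy*

$$(V_n,\lambda_n)\to(V^{\lambda^*},\lambda^*)\quad\text{a.s.},$$

*where $\lambda^*$ maximizes $G$ on $[0,L]$. Almost surely, for all large $n$, every stationary policy that is greedy for $(V_n,\lambda_n)$ minimizes $\mathcal L(\cdot,\lambda^*)$.*

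The limit may be random if $G$ has several maximizers. The next proposition gives schedules to which the theorem applies.

**Proposition 1:** *Let $f$ be as in Assumption 2. Condition (5) holds in each of the following cases.*

*(a) Every component is updated with step $f(n)$. Here $d=1$.*

*(b) One component per slot is updated with step $f(n)$, in cyclic order, and $f$ is nonincreasing. Here $d=1$.*

*In the remaining cases, suppose that $\{\tilde S_n\}$ is irreducible under every stationary deterministic policy.*

*(c) Only the visited component is updated, with step equal to the sum of $f$ over the slots since its previous visit, including the current slot. Here $d=1$.*

*(d) The original schedule (4) is used, and $f$ is nonincreasing. Here $d=p^N/N$.*

*Remark 1:* None of these schedules requires knowledge of $\zeta$. Schedules (a)–(c) allow the original gain $\eta=1$. In case (d), the theorem applies to the algorithm of [1] once its offset is multiplied by a sufficiently small $\eta$. It applies to the unmodified algorithm whenever the visiting rates satisfy (5) and (6) with $\eta=1$, in particular when they are equal.

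## VI. Counterexamples

Both examples have one channel state and one admissible action in each state. Both satisfy the irreducibility and step size hypotheses of [1].

*Example 1: Unequal rates.* One packet arrives with probability $1-\epsilon$ and two arrive with probability $\epsilon=1/30$. At queue lengths $1,2,3,4$, the scheduler sends $0,0,1,4$ packets respectively. Sending nothing costs no power, and sending one packet costs $P>0$.

The post-decision states are $0,1,2$. Both the pre-decision and the post-decision chains are irreducible and aperiodic. Take $\delta=4$ and run (2)–(4) with the settings of [1]:

$$\eta=1,\quad g(V)=V(0),\quad V_1=0,\quad \lambda_1=0,\quad \tilde S_1=0,\quad f(n)=n^{-0.7},\quad e(n)=10/n.$$

**Proposition 2:** *In Example 1, $\{V_n\}$ is unbounded with probability at least $\epsilon(1-\epsilon)$.*

*Proof:* Since $Q_n\le\delta$, we have $\lambda_n=0$ throughout. Let $b_0,b_1,b_2$ be the coordinate vectors. The first two arrivals $(1,1)$, $(1,2)$ and $(2,1)$ all lead to $\tilde S_3=2$. They give $V_3=0$, $f(2)Pb_1$ and $f(2)Pb_2$ respectively.

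Continue these three runs with the same arrivals. Their differences obey

$$w_{n+1}=(I+f(n)M_n)w_n,\qquad M_n=b_{\tilde S_n}\big(b_{\tilde S_{n+1}}-b_{\tilde S_n}-b_0\big)^{\mathsf T}.$$

For $n\ge3$ we have $\det(I+f(n)M_n)\ge1-2f(n)>0$. Hence the differences span a plane at every time $n\ge3$.

The stationary law of $\tilde S_n$ is proportional to $(\epsilon,\epsilon(1-\epsilon),1)$. The stationary mean $\bar M$ of $M_n$ is therefore a positive multiple of

$$\begin{pmatrix}-2\epsilon&\epsilon(1-\epsilon)&\epsilon^2\\-\epsilon(1-\epsilon)&-\epsilon(1-\epsilon)&\epsilon(1-\epsilon)\\ \epsilon-1&0&-\epsilon\end{pmatrix}.$$

This matrix has characteristic polynomial $\chi(z)=z^3+a_2z^2+a_1z+a_0$, where

$$a_2=4\epsilon-\epsilon^2,\qquad a_1=\epsilon^2(7-6\epsilon+\epsilon^2),\qquad a_0=\epsilon^2(1+\epsilon-3\epsilon^2+\epsilon^3).$$

Since $a_1a_2<28\epsilon^3<\epsilon^2<a_0$, we have $\chi(-a_2)>0$. So one root lies below $-a_2$, and the other two have a positive sum. As $\chi$ has no nonnegative root, these two form a nonreal conjugate pair with positive real part.

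Choose real-linear coordinates $(w',w'')\in\mathbb C\times\mathbb R$ in which $\bar M$ acts as $(z_1w',z_2w'')$, with $\operatorname{Re}z_1>0>z_2$. Put $\Phi(w)=|w'|^2-(w'')^2$.

The pairs $(\tilde S_n,\tilde S_{n+1})$ form a finite irreducible chain, so each entry of $M_n-\bar M$ can be written as $v-\Pi v$ evaluated along this chain, where $\Pi$ is its transition matrix. The argument for (8) below then shows that $\sum_nf(n)(M_n-\bar M)$ converges a.s. Thus the product of the step matrices over a late $\tau$-block is $I+\tau\bar M+O(\tau^2)$. For a small fixed $\tau$, each late block increases $\Phi(w)$ by at least $\kappa'\tau(|w'|^2+(w'')^2)$, for a constant $\kappa'>0$.

At the start of a late block, the plane of differences contains a nonzero vector with $w''=0$. For this vector $\Phi$ is positive, and it grows geometrically from block to block. Hence, for almost every continuation, at least one of the three runs is unbounded. Each of the three initial histories has probability at least $\epsilon(1-\epsilon)$. ■

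*Example 2: Irregular LM steps.* One packet arrives in each slot. The scheduler sends nothing at queue length $1$ and two packets at queue length $2$. Thus $Q_n$ alternates between $1$ and $2$, and (4) is balanced for $f(n)=n^{-0.7}$.

With $\delta=7/4$, the function $G$ has slope $-1/4$, so the only optimal LM is $0$. Take $e(n)=1/n$ in the slots where $Q_n=2$, and $e(n)=1/n^2$ in the others. The upward steps in (3) have infinite sum and the downward steps have finite sum. Hence $\lambda_n\to L$. Only the bounded variation condition is violated.

## VII. Conclusions and Discussions

For finite models with a reachable state, convergence of the post-decision scheduler follows from one contraction estimate and a crossing argument, provided the update rates and LM steps satisfy Assumptions 2 and 3. The examples show that some restriction of each kind is necessary.

For unequal rates, the sufficient gain in (6) is very small, and we do not claim that it is sharp. As in [1, Corollary 2], the optimality of the greedy policies is Lagrangian optimality. A single deterministic greedy policy need not meet the delay constraint.

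## Appendix A: Proof of Theorem 1

We use one fact from probability [18, Sec. 12.13]. If $M_{n+1}$ are uniformly bounded martingale differences, and $a_n$ are $\mathcal F_n$-measurable with $\sum a_n^2<\infty$ a.s., then $\sum a_nM_{n+1}$ converges a.s. It follows that, a.s., the series

$$\sum_n\alpha_n(s)\big(\mathbf 1\{\xi_{n+1}=z\}-\zeta(z)\big),\tag{7}$$

$$\sum_ne(n)\Big(v(S_n)-\sum_yK(\tilde S_n,y)v(y)\Big)\tag{8}$$

converge for all $s$, $z$ and $v:\mathcal S\to\mathbb R$.

To see this for (8), add and subtract $v(S_{n+1})$. One part is a martingale. The other is $\sum e(n)(v(S_n)-v(S_{n+1}))$, which converges by summation by parts and Assumption 2. By linearity, one null set serves for all $v$.

Fix a sample path on which (7) and (8) converge and (5) holds. The rest of the proof concerns this path.

**Lemma 1:** *There are a norm $\|\cdot\|$ and constants $\kappa,\tau_0\in(0,1)$ such that*

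$$\|V-V'+\tau D(H_\lambda V-H_\lambda V')\|\le(1-\kappa\tau)\|V-V'\|$$

*for all $V,V',\lambda$, all $0<\tau\le\tau_0$, and all diagonal matrices $D$ with entries $d_s\in[d,1]$.*

*Proof:* Give level $1$ to the post-decision states that have $y^*$ as a successor. Inductively, give level $k+1$ to each unlabelled state with a successor all of whose actions lead to levels at most $k$.

Every state receives a level $\ell(s)\le N$. Otherwise, each successor of an unlabelled state would differ from $y^*$ and have an action leading to an unlabelled state. A policy using these actions would contradict Assumption 1.

Put $\theta=dp/3$. Let $\|W\|$ be the maximum of the linear functionals

$$\pm W(s),\qquad \frac{2\Gamma\,(W(s)-W(t))}{1-\theta^{\ell(s)+\ell(t)}},\qquad s,t\in\tilde{\mathcal S}.\tag{9}$$

For $V\ne V'$, divide $V-V'$, $J_\lambda V-J_\lambda V'$, $g(V)-g(V')$ and $D(H_\lambda V-H_\lambda V')$ by $\|V-V'\|$. Call the results $W$, $j$, $\gamma$ and $Z$. Then $\|W\|=1$ and

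$$Z(s)=d_s\Big[\sum_yK(s,y)\big(j(y)-W(s)\big)-\eta\gamma\Big],$$

$$\min_uW(\sigma(y,u))\le j(y)\le\max_uW(\sigma(y,u)),\qquad|\gamma-W(s)|\le\tfrac12\ \text{ for all }s.\tag{10}$$

The last bound holds because the properties of $g$ give $|\gamma-W(s)|\le\Gamma\max_t|W(t)-W(s)|$. In particular $|\gamma|\le3/2$.

We claim that $\psi(Z)<0$ for every functional $\psi$ in (9) with $\psi(W)=1$.

If $W(s)=1$, then $j\le1$ and $\gamma\ge1/2$, so $Z(s)<0$. The case $W(s)=-1$ is symmetric.

Now suppose $2\Gamma(W(s)-W(t))=1-\omega$, where $\omega=\theta^{\ell(s)+\ell(t)}$. Since $\|W\|=1$, every state $r$ satisfies

$$2\Gamma(W(r)-W(s))\le\omega-\theta^{\ell(r)+\ell(t)},\qquad 2\Gamma(W(t)-W(r))\le\omega-\theta^{\ell(s)+\ell(r)}.$$

By (10), the quantities

$$j^+(y)=2\Gamma(j(y)-W(s)),\qquad j^-(y)=2\Gamma(W(t)-j(y))$$

are therefore at most $\omega$. Moreover, either $j^+$ at a successor of $s$, or $j^-$ at a successor of $t$, is at most $\omega-\omega/\theta$. If $\ell(s)>1$ or $\ell(t)>1$, use the successor that defines that level. If both levels are $1$, use $y^*$, for which

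$$j^+(y^*)+j^-(y^*)=\theta^2-1\le2(\theta^2-\theta)=2(\omega-\omega/\theta).$$

This successor has probability at least $p$, and its rate is at least $d$. Hence

$$2\Gamma(Z(s)-Z(t))\le2\omega-\frac{dp\,\omega}{\theta}+3\Gamma\eta(1-d)=-\omega+3\Gamma\eta(1-d)<0,$$

by (6) and $\omega\ge\theta^{2N}$. The claim follows.

The claim used only $\|W\|=1$, (10) and $d_s\in[d,1]$. These conditions define a compact set of tuples $(W,j,\gamma,D)$. On it, each continuous function $\max\{\psi(W)-1,\psi(Z)\}$ is negative, so all of them are at most $-\kappa$ for some $\kappa\in(0,1)$.

If $\psi(Z)\le-\kappa$, then $\psi(W+\tau Z)\le1-\kappa\tau$. Otherwise $\psi(W)\le1-\kappa$, and the same bound holds for all small $\tau$ because $Z$ is bounded. ■

Below, $C$ denotes constants that may change from line to line but do not depend on $\tau$ or on time.

**Corollary 1:** *The equation $H_\lambda V=0$ has a unique solution $V^\lambda$, and $V^\lambda$ is Lipschitz in $\lambda$.*

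*Proof:* By Lemma 1 with $D=I$, the map $V\mapsto V+\tau_0H_\lambda V$ is a contraction. Its fixed points satisfy

$$\|V^a-V^b\|\le(1-\kappa\tau_0)\|V^a-V^b\|+C|a-b|.\qquad■$$

**Lemma 2:** *$x_n:=\|V_n-V^{\lambda_n}\|\to0$.*

*Proof:* Fix a small $\tau$ and consider a $\tau$-block $\{m,\dots,m'-1\}$. By (5), (7) and $e=o(f)$, every sufficiently late block has numbers $d_s\in[d,1]$ such that, for all $s$, $z$ and $m\le n\le m'$,

$$\sum_{k=m}^{m'-1}\alpha_k(s)\le2\tau,\qquad|\lambda_n-\lambda_m|\le\tau^2,$$

$$\Big|\sum_{k=m}^{m'-1}\alpha_k(s)\mathbf 1\{\xi_{k+1}=z\}-\tau d_s\zeta(z)\Big|\le\tau^2.$$

Let $R=\max_{m\le n\le m'}\|V_n-V_m\|$. The increments $h$ grow at most linearly in $V$, so (2) gives $R\le C\tau(1+x_m+R)$. For small $\tau$, this implies $R\le C\tau(1+x_m)$.

Sum (2) over the block, replacing $(V_k,\lambda_k)$ by $(V_m,\lambda_m)$ inside $h$. Since $h$ is Lipschitz,

$$\|V_{m'}-V_m-\tau DH_{\lambda_m}V_m\|\le C\tau^2(1+x_m).$$

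Lemma 1 with $V'=V^{\lambda_m}$ and Corollary 1 now give

$$x_{m'}\le(1-\kappa\tau)x_m+C\tau^2(1+x_m).$$

When $C\tau\le\kappa/2$, iteration gives $\limsup x_m\le2C\tau/\kappa$ along the block endpoints. Inside a block, $x_n\le x_m+R+C\tau^2$. Thus $\limsup_nx_n\le C\tau$, and $\tau$ is arbitrarily small. ■

We turn to the LM. Put $v_\lambda=J_\lambda V^\lambda$ and define the *gap* of an action by

$$\Delta_\lambda(y,u)=c(\lambda,y,u)+V^\lambda(\sigma(y,u))-v_\lambda(y)\ge0.$$

It is Lipschitz in $\lambda$. Write $\Delta^n_\lambda=\Delta_\lambda(S_n,U_n)$. The equation $H_\lambda V^\lambda=0$ gives

$$c(\lambda,S_n,U_n)=\eta g(V^\lambda)+\Delta^n_\lambda+\Big(v_\lambda(S_n)-\sum_yK(\tilde S_n,y)v_\lambda(y)\Big).\tag{11}$$

This identity holds whatever the policy. Under a stationary law, the bracket has mean zero, so

$$\mathcal L(\mu,\lambda)=\eta g(V^\lambda)+\mathbf E^\mu[\Delta^n_\lambda].$$

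Every state has an action of zero gap. Hence $G(\lambda)=\eta g(V^\lambda)$, and every policy using only zero-gap actions attains this value.

For $a\ne b$ in $[0,L]$, subtract (11) at $a$ from (11) at $b$. By (8),

$$Q_n-\delta=\frac{G(b)-G(a)}{b-a}+\frac{\Delta_b^n-\Delta_a^n}{b-a}+r_n,\qquad\text{where }\sum_ne(n)r_n\text{ converges}.\tag{12}$$

Finally, any action that is greedy for $(V_n,\lambda_n)$ satisfies

$$\Delta_{\lambda_n}(y,u)\le2\max_s|V_n(s)-V^{\lambda_n}(s)|\le2x_n\to0.\tag{13}$$

Since $U_n$ is greedy for $(V_{n-1},\lambda_{n-1})$ and $\lambda_n-\lambda_{n-1}\to0$, we have $\Delta^n_{\lambda_n}\to0$.

**Lemma 3:** *The sequence $\lambda_n$ converges.*

*Proof:* Suppose not. In the open interval $(\liminf\lambda_n,\limsup\lambda_n)$, choose a point $a$ with the fewest zero-gap pairs $(y,u)$. Positive gaps stay positive near $a$, so by minimality the zero gaps stay zero. Hence there is a $b>a$ in the same open interval such that, on $[a,b]$, each gap is either identically zero or bounded away from zero.

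For large $n$ with $\lambda_n\in[a,b]$, it follows that $\Delta^n_a=\Delta^n_b=0$. The projection in (3) is also inactive at such times, because $0<a<b<L$ and $e(n)\to0$. By (12), on any late stretch $m\le n<m'$ spent in $[a,b]$,

$$\lambda_{m'}-\lambda_m=\frac{G(b)-G(a)}{b-a}\sum_{n=m}^{m'-1}e(n)+o(1).$$

The iterates cross $[a,b]$ infinitely often in each direction, with steps tending to zero. The left side tends to $b-a$ along the upward crossings and to $a-b$ along the downward ones. This is impossible, since the first term on the right has a fixed sign or is zero. ■

**Lemma 4:** *The limit $a=\lim\lambda_n$ maximizes $G$ on $[0,L]$.*

*Proof:* The gaps $\Delta_a^n$ tend to zero and take finitely many values, so they are eventually zero. Suppose $G(b)>G(a)$ for some $b\in[0,L]$.

If $b>a$, then (12) and $\Delta_b^n\ge0$ give $\sum e(n)(Q_n-\delta)=+\infty$. Since $a<L$, we eventually have $\lambda_{n+1}\ge\lambda_n+e(n)(Q_n-\delta)$. This contradicts boundedness.

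If $b<a$, the series diverges to $-\infty$. Since $a>0$, the reverse inequality eventually holds, and we have the same contradiction. ■

Put $\lambda^*=a$. Lemma 2 and Corollary 1 give $V_n\to V^{\lambda^*}$. By (13) and finiteness, every action that is greedy for $(V_n,\lambda_n)$ has $\Delta_{\lambda^*}=0$ once $n$ is large. Every greedy policy then minimizes $\mathcal L(\cdot,\lambda^*)$, which proves Theorem 1. ■

## Appendix B: Proof of Proposition 1

Case (a) is immediate. In case (b), monotonicity shows that, over a run starting at $m$, the sum of $\alpha_k(s)$ differs from $N^{-1}\sum f(k)$ by at most $f(m)$. So (5) holds with $d=1$ for the blocks of $f/N$.

For (c) and (d), fix $s$. Repeat the level construction of Lemma 1, starting from $s$ at level $0$. Irreducibility implies that every state receives a level below $N$. Hence, whatever actions are used,

$$\mathbf P\big(s\in\{\tilde S_n,\dots,\tilde S_{n+N-1}\}\mid\mathcal F_n\big)\ge p^N.\tag{14}$$

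In case (c), the visits to $s$ cut time into runs, each ending at a visit. Let $R_k$ be the length of the run containing slot $k$. If $R_k>2i$, then $s$ is missed either in the $i$ slots before $k$ or in the $i$ slots starting at $k$. By (14), $\sup_k\mathbf E R_k<\infty$.

The Cauchy–Schwarz inequality gives

$$\sum_n\alpha_n(s)^2\le\sum_kR_kf(k)^2,$$

which has finite expectation. In particular, $\alpha_n(s)\to0$ a.s. The difference $\sum_{k\le n}(f(k)-\alpha_k(s))$ lies between zero and the next step taken at $s$, so it tends to zero. This gives (5) with $d=1$.

In case (d), square summability and the upper bound in (5) are immediate. Let $I_i$ indicate a visit to $s$ in slots $iN,\dots,(i+1)N-1$. These slots contribute at least $f((i+1)N)I_i$ to the sum of the steps at $s$. The martingale series

$$\sum_if((i+1)N)\big(I_i-\mathbf E[I_i\mid\mathcal F_{iN}]\big)$$

converges a.s. By (14) and monotonicity of $f$, a $\tau$-block therefore contributes at least $p^N\tau/N-o(1)$. ■
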